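# A ONE-MARTINGALE PROOF OF THE FIXED-CONFIDENCE GUARANTEE FOR FACTORIAL UCB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FACT-UCB searches a factorial space of prompt transformations by fitting a ridge logistic model to each of several binary criteria. Its main guarantee says that, with prescribed probability, it stops within an explicit budget and returns a near-optimal configuration. We give a short, self-contained proof under the original assumptions and with the original constants. The only probabilistic step is one application of Ville's inequality to an averaged likelihood ratio. While that ratio stays below $1/\alpha$, the ridge objective slopes outward on the boundary of a small ellipsoid around the true parameter. This sign condition gives the existence, boundedness and accuracy of the fit together. The selection rule and a determinant estimate then give the budget.

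## 1 INTRODUCTION

An adaptive search needs a rule for deciding when its best candidate is good enough. Anonymous (2026) provide such a rule for FACT-UCB, a prompt optimization method that models each evaluation criterion by a factorial logistic regression. Their Theorem 1 bounds both the stopping time and the error of the recommendation.

Three features make the theorem nontrivial. The design depends on past labels. The confidence radius must hold at all times while growing only like $\sqrt{\log\log n}$. Finally, the fit is unconstrained and its intercept is unpenalized, so it need not exist, and the logistic loss has no global curvature bound.

The usual tools treat these features separately. A self-normalized tail inequality is applied to each criterion on each of a sequence of epochs, and the failure probabilities are summed. The estimator is shown to exist. Its estimating equation is then written with an integrated Hessian, which is compared with the design matrix by self-concordance. That comparison depends on the unknown estimation error, which must in turn be bounded.

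Our proof shortens this route in three ways.

- **One martingale.** A single average of likelihood ratios covers all criteria and all times. We import no vector concentration theorem and take no union bound.
- **One sign check.** We examine the objective on an ellipsoid of known radius, where curvature is immediate. This replaces the existence argument, the integrated Hessian and the implicit bound on the error.
- **Two estimates, each used twice.** One formula for a scalar second derivative controls both the likelihood ratio and the curvature. One determinant bound controls both the cost of averaging and the number of rounds.

Appendix A contains the whole proof, including proofs of these estimates and of Ville's inequality.

**Related works.** The algorithm, the theorem and the plan of counting non-forced rounds by their determinant increments belong to Anonymous (2026). They attribute their proof idea mainly to Faury et al. (2020), who combine a self-normalized inequality with self-concordance. The version available to us does not include their appendix. Our comparison is therefore with the standard route above, and we cannot say which of our shortcuts that appendix shares. We know of no other proof of the theorem.

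The individual devices we use are known. Averaging likelihood ratios goes back to Ville (1939) and Robbins (1970). The Gaussian integral in Appendix A.2 is the one behind the inequalities of de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011). The latter paper also contains the determinant–trace bound and the determinant count. Howard et al. (2021) relate union bounds over epochs to discrete mixtures, and Janz (2026) mixes vector supermartingales over the regularization scale, which is the closest precedent for our sum over scales. Lee et al. (2024) and Clerico et al. (2025) use likelihood mixtures for generalized linear models. The latter note that a mixture used only in the analysis may depend on the true parameter, as ours does.

Trapping a convex minimizer by inspecting a surrounding sphere is also classical; see Hjort & Pollard (1993). The two halves of Lemma 1 are the Bernoulli case of the lemma of Hoeffding (1963) and a scalar form of self-concordance (Bach, 2010). Bounding a stopping gap by confidence widths is familiar from Gabillon et al. (2012). What we contribute is a short arrangement of these devices that yields the full theorem.

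## 2 PROBLEM FORMULATION

We use the setting of Anonymous (2026, Section 4), which has no feasibility constraints. A configuration $\delta\in\mathcal D\subseteq\{0,1\}^m$ has a feature vector $z(\delta)\in\mathbb R^d$ listing an intercept, the $m$ factors and their pairwise products. With $\sigma(u)=(1+e^{-u})^{-1}$, the pass probabilities and the objective are

$$p_q(\delta)=\sigma\big(z(\delta)^\top\beta_q^\star\big)\quad(q\in[Q]),\qquad V(\delta)=\sum_{q=1}^Q w_q\,p_q(\delta),$$

where the weights are nonnegative and sum to one. Let $\delta^\star$ maximize $V$ over $\mathcal D$.

Round $s$ uses a configuration $\delta_s$ and reveals labels $A_{sq}\in\{0,1\}$. The information available after that round is $\mathcal F_s$, and initial observations count as rounds. Put

$$z_s=z(\delta_s),\qquad G_n=\sum_{s=1}^n z_sz_s^\top,\qquad \|v\|_B=\sqrt{v^\top Bv}.$$

## 3 METHOD

Let $P=\operatorname{diag}(0,1,\dots,1)$ and fix penalties $0\le\rho_q\le\rho<\infty$. After $n$ rounds, FACT-UCB computes

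$$\widehat\beta_{q,n}\in\arg\min_{\beta\in\mathbb R^d}\Big\{\sum_{s=1}^n\big[\log(1+e^{z_s^\top\beta})-A_{sq}z_s^\top\beta\big]+\frac{\rho_q}{2}\|P\beta\|_2^2\Big\},\tag{1}$$

taking $\widehat\beta_{q,n}=0$ when the minimum is not attained. The fitted objective is $\widehat V_n(\delta)=\sum_q w_q\,\sigma(z(\delta)^\top\widehat\beta_{q,n})$, and $\widehat\delta_n$ denotes a maximizer of it. Given an uncertainty estimate $\widehat s_{V,n}$, define

$$F_n=\widehat V_n+\kappa_n\widehat s_{V,n},\qquad L_{V,n}=\widehat V_n-\kappa_n\widehat s_{V,n},\qquad \kappa_n=\sqrt{2\log(n+1)}.$$

Some rounds are forced exploration rounds. In every other round $n+1$, the configuration $\delta_{n+1}$ maximizes $F_n$. For a tolerance $\eta>0$ and an index $n_0$ specified below, the algorithm returns $\widehat\delta_{\tau_\eta}$ at time

$$\tau_\eta=\inf\Big\{n\ge n_0:\ \max_{\delta\ne\widehat\delta_n}F_n(\delta)-L_{V,n}(\widehat\delta_n)\le\eta\Big\},\tag{2}$$

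where an empty maximum is $-\infty$. Sampling does not depend on $\eta$, so in the analysis we let it continue forever.

## 4 FIXED-CONFIDENCE ANALYSIS

The assumptions are those of the original theorem.

**(A1) Response model.** Each $\delta_s$ is $\mathcal F_{s-1}$-measurable and $\mathbb E[A_{sq}\mid\mathcal F_{s-1}]=p_q(\delta_s)$. Also, $|z(\delta)^\top\beta_q^\star|\le H<\infty$ for all $\delta,q$. No independence between criteria is required.

**(A2) Forced exploration.** For a fixed $E\subseteq\mathcal D$, the matrix $G_E=|E|^{-1}\sum_{\delta\in E}z(\delta)z(\delta)^\top$ is positive definite. There are constants $\gamma>0$ and $n_{\mathrm e}\ge1$ such that, almost surely, $G_n\succeq n\gamma G_E$ for all $n\ge n_{\mathrm e}$. Forced rounds are scheduled deterministically, and for some $\varepsilon\in(0,1)$, at most $\varepsilon k+1$ of any $k$ consecutive rounds after $n_{\mathrm e}$ are forced.

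**(A3) Uncertainty scale.** There are constants $0<\underline c\le\overline c<\infty$ with the following property. If $n\ge n_{\mathrm e}$ and $|z(\delta)^\top\widehat\beta_{q,n}|\le H+1$ for all $\delta,q$, then

$$\underline c\,\|z(\delta)\|_{G_n^{-1}}\le\widehat s_{V,n}(\delta)\le\overline c\,\|z(\delta)\|_{G_n^{-1}}\qquad(\delta\in\mathcal D).\tag{3}$$

Set $\mu_H=\sigma(H)(1-\sigma(H))$ and $L_E=\max_\delta\|z(\delta)\|_{G_E^{-1}}$, and take $R_E\ge\max_q\|P\beta_q^\star\|_{G_E^{-1}}$. For a fixed $\alpha\in(0,1)$, let

$$h_n=\log\frac{\pi^2Q(1+\log_2n)^2}{6\alpha}+\frac d2\log\Big(1+\frac{2L_E^2}{d\gamma}\Big),\qquad a_n=\sqrt{h_n}+\frac{\rho R_E}{\sqrt{n\gamma}}.$$

The deterministic index $n_0\ge n_{\mathrm e}$ is chosen so that

$$\frac{L_Ea_n}{\mu_H\sqrt{n\gamma}}\le\frac12\quad\text{and}\quad\frac{a_n}{2\mu_H}\le\underline c\,\kappa_n\qquad\text{for all }n\ge n_0.\tag{4}$$

Both inequalities hold for large $n$, since $a_n^2=O(\log\log n)$.

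**Theorem 1 (Anonymous, 2026, Theorem 1).** *Assume (A1)–(A3) and (4). There is an event of probability at least $1-\alpha$ on which the following hold for every $\eta>0$.*

*(i) Each non-forced round $n+1$ with $n_0\le n<\tau_\eta$ satisfies*

$$\kappa_n\widehat s_{V,n}(\delta_{n+1})>\frac\eta2\qquad\text{and}\qquad\log\frac{\det G_{n+1}}{\det G_n}>\log\Big(1+\frac{\eta^2}{4\overline c^{\,2}\kappa_n^2}\Big).$$

*(ii) We have $\tau_\eta\le N$ for each integer $N>n_0$ such that*

$$(1-\varepsilon)(N-n_0)-1>\frac{d\log\Big(1+\dfrac{(N-n_0)L_E^2}{dn_0\gamma}\Big)}{\log\Big(1+\dfrac{\eta^2}{4\overline c^{\,2}\kappa_N^2}\Big)},\tag{5}$$

*and such integers exist.*

*(iii) The recommendation satisfies $V(\delta^\star)-V(\widehat\delta_{\tau_\eta})\le\eta$.*

The event is that one nonnegative martingale, started at $1$, never reaches $1/\alpha$. Once its probability is bounded, the proof works on a fixed sample path.

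The conditions in (4) have a direct meaning in terms of the radius $r=2a_n/\mu_H$. The first says that moving a parameter by at most $r$ in the $G_n$-norm changes no logit by more than $1$. The second says that the bonus covers the resulting change in the objective. The main task is therefore to trap each fit within distance $r$ of the truth.

**Corollary 1 (Exact recovery).** *If, in addition, $V(\delta^\star)-V(\delta)>\eta$ for every $\delta\ne\delta^\star$, then $\mathbb P(\tau_\eta\le N,\ \widehat\delta_{\tau_\eta}=\delta^\star)\ge1-\alpha$ for every $N>n_0$ satisfying (5).*

## 5 CONCLUSION

The guarantee for FACT-UCB follows from one likelihood-ratio martingale, a sign check on an ellipsoid and a determinant count, with no loss in the constants. The selection rule enters through a single chain of inequalities, (10) below. The confidence bounds consequently hold for any other allocation rule satisfying (A1)–(A3). Like the original theorem, the result concerns a correctly specified model without feasibility constraints.

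## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

## A PROOFS

### A.1 Two elementary estimates

For $p\in(0,1)$, let $\psi_p(u)=\log(1-p+pe^u)-pu$. This is the log moment generating function of a centered Bernoulli($p$) variable.

**Lemma 1.** *The function $\psi_p$ is strictly convex, $\psi_p(u)\le u^2/8$ for all $u$, and $u\psi_p'(u)\ge p(1-p)u^2/2$ for $|u|\le1$.*

*Proof.* We have $\psi_p(0)=\psi_p'(0)=0$ and

$$\psi_p''(u)=\frac{p(1-p)}{\big[(1-p)e^{-u/2}+pe^{u/2}\big]^2}.$$

The bracket lies between $2\sqrt{p(1-p)}$ and $e^{|u|/2}$, so $p(1-p)e^{-|u|}\le\psi_p''(u)\le1/4$. This gives the first two claims. For $|u|\le1$, it also gives $u\psi_p'(u)=u^2\int_0^1\psi_p''(tu)\,dt\ge(1-e^{-1})p(1-p)u^2$, and $1-e^{-1}>1/2$. ∎

**Lemma 2.** *Let $B\succeq t\gamma G_E$ with $t>0$, and let $B'$ be $B$ plus $k$ matrices of the form $z(\delta)z(\delta)^\top$. Then*

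$$\frac{\det B'}{\det B}\le\Big(1+\frac{kL_E^2}{dt\gamma}\Big)^d.$$

*Proof.* Since $\|z(\delta)\|_{B^{-1}}^2\le L_E^2/(t\gamma)$, the matrix $B^{-1/2}B'B^{-1/2}$ has trace at most $d+kL_E^2/(t\gamma)$. Apply the arithmetic–geometric mean inequality to its eigenvalues. ∎

### A.2 The martingale

Write $p_{sq}=p_q(\delta_s)$ and $S_{q,n}=\sum_{s\le n}(A_{sq}-p_{sq})z_s$. The log-likelihood ratio of $\beta_q^\star+v$ against $\beta_q^\star$ is

$$\ell_{q,n}(v)=S_{q,n}^\top v-\sum_{s\le n}\psi_{p_{sq}}(z_s^\top v).$$

By (A1) and the definition of $\psi_p$, each $e^{\ell_{q,n}(v)}$ is a martingale starting at $1$. Let $B_j=2^j\gamma G_E$, let $\nu_j$ be the Gaussian law $\mathcal N(0,4B_j^{-1})$, and set

$$M_n=\sum_{q=1}^Q\sum_{j=0}^\infty\frac{6}{\pi^2Q(1+j)^2}\int e^{\ell_{q,n}(v)}\,\nu_j(dv).$$

The weights sum to one, so by Tonelli's theorem $M_n$ is a nonnegative martingale with $M_0=1$. If $T$ is the first time that $M_n\ge1/\alpha$, then $\mathbb P(T\le n)\le\alpha\,\mathbb EM_{T\wedge n}=\alpha$ for every $n$. This is Ville's inequality: with probability at least $1-\alpha$,

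$$M_n<1/\alpha\qquad\text{for all }n.\tag{6}$$

**From now on, fix a sample path on which (6) and the matrix inequalities in (A2) hold.**

Given $q$ and $n\ge n_0$, keep only the term of $M_n$ with this $q$ and with $j=\lfloor\log_2n\rfloor$. Lemma 1 gives $\ell_{q,n}(v)\ge S_{q,n}^\top v-\|v\|_{G_n}^2/8$. Completing the square in the Gaussian integral,

$$\int e^{\ell_{q,n}}\,d\nu_j\ \ge\ \sqrt{\frac{\det B_j}{\det(B_j+G_n)}}\;\exp\Big(2\|S_{q,n}\|^2_{(B_j+G_n)^{-1}}\Big)\ \ge\ \Big(1+\frac{2L_E^2}{d\gamma}\Big)^{-d/2}\exp\Big(\|S_{q,n}\|_{G_n^{-1}}^2\Big).$$

The second step uses Lemma 2 with $t=2^j$ and $k=n<2t$, together with $B_j+G_n\preceq2G_n$, which follows from (A2) and $2^j\le n$. By the definition of $h_n$, we obtain $1>\alpha M_n\ge\exp(\|S_{q,n}\|_{G_n^{-1}}^2-h_n)$. Hence

$$\|S_{q,n}\|_{G_n^{-1}}<\sqrt{h_n}.\tag{7}$$

### A.3 The sign check

Fix $q$ and $n\ge n_0$. Put $r=2a_n/\mu_H$ and $K=\{v:\|v\|_{G_n}\le r\}$. By Cauchy–Schwarz, (A2) and (4),

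$$|z(\delta)^\top v|\le r\|z(\delta)\|_{G_n^{-1}}\le\frac{rL_E}{\sqrt{n\gamma}}\le1\qquad(v\in K,\ \delta\in\mathcal D).\tag{8}$$

Up to an additive constant, the objective in (1) at $\beta_q^\star+v$ is

$$f(v)=-\ell_{q,n}(v)+\frac{\rho_q}2\|P(\beta_q^\star+v)\|_2^2,$$

which is strictly convex by Lemma 1 and $G_n\succ0$. Take $v$ on the boundary of $K$ and write $u_s=z_s^\top v$, so that $|u_s|\le1$ and $\sum_{s\le n}u_s^2=r^2$. By (A1), $p_{sq}(1-p_{sq})\ge\mu_H$, and by (A2), $\|P\beta_q^\star\|_{G_n^{-1}}\le R_E/\sqrt{n\gamma}$. Lemma 1, (7) and Cauchy–Schwarz therefore give

$$\begin{aligned}v^\top\nabla f(v)&=\sum_{s\le n}u_s\psi_{p_{sq}}'(u_s)-S_{q,n}^\top v+\rho_q\,v^\top P\beta_q^\star+\rho_q\|Pv\|_2^2\\&>\frac{\mu_Hr^2}{2}-r\sqrt{h_n}-\frac{r\rho R_E}{\sqrt{n\gamma}}=0.\end{aligned}$$

Thus $f$ decreases when any boundary point is moved slightly toward the origin, so its minimum over the compact set $K$ is attained in the interior. By strict convexity, that point is the unique global minimizer. The minimum in (1) is therefore attained, and $\widehat\beta_{q,n}-\beta_q^\star\in K$.

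This holds for every $q$. By (8), all fitted logits are at most $H+1$ in absolute value, so (3) holds for every $n\ge n_0$. Since $\sigma$ is $1/4$-Lipschitz, (8), (4) and (3) give

$$|\widehat V_n(\delta)-V(\delta)|\le\frac r4\|z(\delta)\|_{G_n^{-1}}\le\kappa_n\widehat s_{V,n}(\delta)\qquad(n\ge n_0,\ \delta\in\mathcal D).\tag{9}$$

### A.4 Proof of Theorem 1 and Corollary 1

*Part (i).* Let round $n+1$ be non-forced, with $n_0\le n<\tau_\eta$. The test in (2) fails at time $n$, while $\delta_{n+1}$ maximizes $F_n$ and $\widehat\delta_n$ maximizes $\widehat V_n$. Since $-L_{V,n}=F_n-2\widehat V_n$,

$$\eta<F_n(\delta_{n+1})+F_n(\widehat\delta_n)-2\widehat V_n(\widehat\delta_n)\le2F_n(\delta_{n+1})-2\widehat V_n(\delta_{n+1})=2\kappa_n\widehat s_{V,n}(\delta_{n+1}).\tag{10}$$

The rank-one determinant formula and (3) then yield

$$\frac{\det G_{n+1}}{\det G_n}=1+\|z_{n+1}\|_{G_n^{-1}}^2>1+\frac{\eta^2}{4\overline c^{\,2}\kappa_n^2}.$$

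*Part (ii).* Suppose $\tau_\eta>N$. At least $(1-\varepsilon)(N-n_0)-1$ of the rounds $n_0+1,\dots,N$ are non-forced. Part (i) applies to each of them, with $\kappa_n\le\kappa_N$, and no round decreases the determinant. Summing the increments and applying Lemma 2 with $B=G_{n_0}$ and $t=n_0$,

$$\big[(1-\varepsilon)(N-n_0)-1\big]\log\Big(1+\frac{\eta^2}{4\overline c^{\,2}\kappa_N^2}\Big)\le\log\frac{\det G_N}{\det G_{n_0}}\le d\log\Big(1+\frac{(N-n_0)L_E^2}{dn_0\gamma}\Big).$$

This contradicts (5). All sufficiently large $N$ satisfy (5), because its left side grows linearly and its right side is $O(\log^2N)$.

*Part (iii).* Let $n=\tau_\eta$, which is finite by (ii). Either $\widehat\delta_n=\delta^\star$, or (9) and (2) give

$$V(\delta^\star)-V(\widehat\delta_n)\le F_n(\delta^\star)-L_{V,n}(\widehat\delta_n)\le\eta.$$

This proves Theorem 1. Under the hypothesis of Corollary 1, $\delta^\star$ is the only configuration within $\eta$ of the optimum, so the corollary follows from (ii) and (iii). ∎
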